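# Limits of Online Stochastic Submodular Probing with State-Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far one can improve the $(1-1/e)/16$ guarantee of Tang (2019) for stochastic submodular probing with state-dependent costs. Under an adversarial arrival order, no online policy can guarantee more than $4/(8+e)\approx0.373$ of the optimal adaptive utility, whatever its running time. Suppose that all costs are at most a fraction $\theta$ of the budget, and that non-negligible costs have vanishing total probability. Then the optimal ratio is exactly $(e-1)/(e-1+e^{\theta})$, and a polynomial-time policy approaches it. Relative to the relaxation in Tang's analysis, no policy can guarantee more than $(1-1/e)/2$, and no online policy more than $(e-1)/(3e-2)\approx0.279$. For a known order, the last constant is tight when every cost is either vanishingly small or above half the budget, and $1/5$ is attainable for arbitrary costs.

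## 1. Introduction

In this paper, we prove limits for the probing problem of Tang (2019). Each item has an independent random state, which determines its cost and its contribution to a monotone submodular utility. Better states cost at least as much as worse ones. A probe reveals the state, and the item must then be picked or rejected for good. The picked items must fit in a budget $B$.

Tang's algorithm StoCan obtains $(1-1/e)/16\approx0.04$ of the utility of the optimal adaptive policy $\pi^*$, even when an adversary chooses the order. We show how much room this leaves.

- **General instances.** No online policy guarantees more than $4/(8+e)$ of the utility of $\pi^*$ (Theorem 1).
- **Rare large costs.** Let all costs be at most $\theta B$, and let the costs above $\delta B$ have total probability at most $\delta$. As $\delta\to0$, the optimal online ratio tends to $(e-1)/(e-1+e^\theta)$ (Theorems 1 and 2). Thus rare states alone lower the ratio from $0.632$ to $0.387$.
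- **The relaxation.** Tang bounds the utility of $\pi^*$ by a fractional relaxation. No analysis through this bound can replace the factor $16$ by less than $2$, or by less than $3-2/e$ for an online policy (Theorem 3).
- **A converse.** For a known order, the factor $3-2/e$ is approached as $\delta\to0$ if no cost lies in $(\delta B,B/2]$. For arbitrary costs, some online policy obtains $1/5$ of the relaxation (Theorem 4). These two are existence results, with no claim on running time.

*Related works.* Submodular prophet inequalities were introduced by Rubinstein and Singla (2017). For a knapsack with deterministic costs, Chekuri and Livanos (2021) obtain $1/17.5$, efficiently and against a stronger adversary than ours. The only published impossibility against $\pi^*$ that we know is the single-item bound $1/2$ (Krengel and Sucheston 1978).

For linear utilities, the ratio tends to $1$ when costs are small (Alaei et al. 2013), and Dütting et al. (2020) obtain $1/5$ in general. The closest work is that of Jiang et al. (2022), who show that the exact ratio against the linear relaxation is $1/(3+e^{-2})\approx0.319$. Theorem 3 shows that submodularity strictly lowers this constant.

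We reuse several known ideas. A rare last item that needs the whole budget appears in Jiang et al. (2022). The conflict between one large and many small items appears in Feldman et al. (2016). The groups in Section 5 are the standard correlation-gap example (see Asadpour and Nazerzadeh 2016). Tree-shaped hard instances are used for other probing and prophet problems by Gupta et al. (2017) and Rubinstein and Singla (2026). The proof of Theorem 4 uses the attenuation of Alaei (2014) and the cost-proportional prices of Dütting et al. (2020).

## 2. Preliminaries and Problem Formulation

**Items and States.** We use Tang's model, scaled so that $B=1$. Items $i\in[I]$ take independent states $s\in[S]$. A *pair* $a=(i,s)$ has probability $p_a$ and cost $c_a\in[0,1]$. We write $c(U)$ for the cost of a set of pairs, and $c(y)=\sum_a c_ay_a$ for a vector $y$. We keep Tang's assumption throughout.

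**Assumption 1.** *The cost of each item is nondecreasing in its state.*

**Utility functions.** The utility $f:\{0,\dots,S\}^{[I]}\to\mathbb R_+$ is monotone, with $f(0)=0$. It is lattice submodular, meaning that $f(u\vee s\mathbf 1_i)-f(u)$ is nonincreasing in $u$. For a set $U$ of pairs, let $h(U)=f(u)$, where $u(i)$ is the largest state of $i$ in $U$, or $0$ if there is none. Then $h$ is monotone and submodular. Put $h_V(a)=h(V\cup\{a\})-h(V)$.

Let $X(y)$ contain each pair $a$ independently with probability $y_a$, and let $H(y)=\mathbb E\,h(X(y))$. This function is concave along nonnegative directions (Calinescu et al. 2011).

All our examples are coverage functions. Each pair covers a subset of a finite measure space, the subsets of one item are nested by state, and $h$ is the covered measure. An *on/off item* has two states. When off, it costs nothing and covers nothing, so we assume it is rejected.

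**Policies and Benchmarks.** Let $f(\pi)$ be the expected utility of a policy $\pi$ that always respects the budget. The optimal policy $\pi^*$ chooses its probing order adaptively. An *online* policy must follow a given order, fixed before the states are drawn. Let $\mathrm{ON}$ be the largest utility of an online policy that knows this order.

The proof of Lemma 1 in Tang (2019) uses the following relaxation, where $\Gamma$ is due to Calinescu et al. (2007):
$$
\mathrm{REL}=\max_{y\in\mathcal P}\Gamma(y),\qquad \mathcal P=\{y:0\le y\le p,\ c(y)\le1\},\qquad \Gamma(y)=\min_V\Big(h(V)+\sum_a y_ah_V(a)\Big).
$$
Since $h(T)\le h(V)+\sum_{a\in T}h_V(a)$, every random set $T$ with marginals $y$ satisfies
$$
\mathbb E\,h(T)\le\Gamma(y).\tag{1}
$$
In particular, $f(\pi^*)\le\mathrm{REL}$. Also, $\Gamma(\lambda y)\ge\lambda\Gamma(y)$ for $\lambda\in[0,1]$.

We need two more facts. By the inequality of Harris (1960), two nonincreasing functions of independent real random variables are nonnegatively correlated. For $k\ge2$, the bound $\ln(1-1/k)\ge-1/k-1/k^2$ gives
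$$
(1-1/k)^x\ge e^{-x/k}-1/k\qquad(0\le x\le k).\tag{2}
$$

## 3. Instance Design

Our instances are built on a forest in which the nodes of a path cover disjoint sets. An adaptive policy walks down the forest and finds an available path. An online policy meets the levels in reverse order and almost never picks two nodes of one path.

**The forest.** Fix $k\ge2$, and choose $d$ with $(1-k^{-3})^d\le k^{-2}$. There are $d$ roots on level $1$, and each node on levels $1,\dots,k-1$ has $d$ children. Every node is an on/off item that is on with probability $k^{-3}$ and then costs $1/k$. The nodes arrive in order of decreasing level.

To define the utility, give each node $v$ on level $\ell$ an independent bit $\xi_v$, equal to $1$ with probability $1/(k-\ell+1)$. These bits are unrelated to the states. Their probability space is the space to be covered. When on, node $v$ covers the event
$$
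C_v=\{\xi_v=1\text{ and }\xi_u=0\text{ for every proper ancestor }u\text{ of }v\}.
$$

**The instances.** A *jackpot of cost $c$ and mean $J$* is an on/off item that is on with probability $1/k$. It then costs $c$ and covers a private region of measure $kJ$.

- Instance $\mathcal A_k$ starts with the forest, with its measure multiplied by $e/2$. Next comes a *middle item*, which covers a private region of measure $1$ in every state. It costs $1-L/k$, where $L\in\{0,\dots,k-1\}$ and
$$
\Pr[L\ge n]=1-\tfrac e2\big(1-e^{-n/k}\big)\qquad(0\le n\le k-1).
$$
  The last item is a jackpot of cost $1$ and mean $1$.
- Instance $\mathcal B_k(\theta)$ is the forest followed by a jackpot of cost $\theta$ and mean $e^{\theta-1}-e^{-1}$.

For $0<\delta\le\theta\le1$, a *$(\delta,\theta)$-instance* is one in which all costs are at most $\theta$ and $\sum_{a:c_a>\delta}p_a\le\delta$. Define
$$
\rho(\theta)=\frac{e-1}{e-1+e^\theta}.
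$$

**Theorem 1.** *Let $\epsilon>0$.*

*(a) Some instance and arrival order satisfy $\mathrm{ON}\le\big(\frac4{8+e}+\epsilon\big)f(\pi^*)$.*

*(b) For all $0<\delta\le\theta\le1$, some $(\delta,\theta)$-instance and arrival order satisfy $\mathrm{ON}\le(\rho(\theta)+\epsilon)f(\pi^*)$.*

The proof rests on two lemmas about the unscaled forest.

**Lemma 1.** *For every $n\le k$, an adaptive policy that spends at most $n/k$ covers measure $n/k$ with probability at least $1-1/k$.*

*Proof.* A node on level $\ell$ covers measure
$$
\frac1{k-\ell+1}\prod_{j=1}^{\ell-1}\Big(1-\frac1{k-j+1}\Big)=\frac1k,
$$
and the sets along a path are disjoint. Probe the roots until one is on, and pick it. Repeat among its children, and continue for $n$ levels. Each level fails with probability at most $k^{-2}$. $\square$

**Lemma 2.** *If an online policy spends a random amount $b$ on the forest, it covers expected measure at most $\mathbb E[1-e^{-b}]+2/k$ there.*

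*Proof.* When the policy picks a node, none of its proper ancestors has arrived. Given the history, the probability that one of them is on is at most $k\cdot k^{-3}$. There are at most $k$ picks. So with probability at least $1-1/k$, the picked set $N$ is an antichain: no member is a proper ancestor of another.

Fix an antichain $N$. For each $v\in N$, the event $C_v$ is increasing in the bits of $N$ and decreasing in all other bits. Flip the bits outside $N$ and apply Harris's inequality repeatedly to the complements of these events. This shows that the uncovered measure is at least $(1-1/k)^{|N|}$. Since $|N|=kb$, the covered measure is at most $1-e^{-b}+1/k$ by (2). The outcomes in which $N$ is not an antichain add at most $1/k$. $\square$

The forest alone already limits online policies to $1-1/e$, with equal and arbitrarily small costs.

**Proof of Theorem 1.** (a) Consider $\mathcal A_k$, and suppose an online policy has spent $b$ on the forest. We claim that the last two items add at most $1-\frac e2(1-e^{-b})$ in expectation.

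If $b=0$, the policy can take the middle item, which excludes the jackpot, or wait for the jackpot. Each choice gives $1$. If $b>0$, the jackpot does not fit, and the middle item fits only when $L\ge kb$. This proves the claim, and Lemma 2 gives $\mathrm{ON}\le1+e/k$.

An adaptive policy can probe the jackpot first and pick it if it is on. Otherwise it picks the middle item and applies Lemma 1 with $n=L$. Hence
$$
f(\pi^*)\ge1+\Big(1-\frac1k\Big)^2\Big(1+\frac e2\cdot\frac{\mathbb E L}{k}\Big).
$$
As $k\to\infty$,
$$
\frac{\mathbb EL}k\to\int_0^1\Big(1-\frac e2(1-e^{-b})\Big)\,db=\frac12 .
$$
The lower bound on $f(\pi^*)$ therefore tends to $2+e/4$, which proves (a).

(b) For $k\ge1/\delta$, the instance $\mathcal B_k(\theta)$ is a $(\delta,\theta)$-instance. Put $J=e^{\theta-1}-e^{-1}$. For every $b\in[0,1]$,
$$
1-e^{-b}+J\cdot\mathbf 1[b\le1-\theta]\le1-1/e,
$$
so $\mathrm{ON}\le1-1/e+2/k$ by Lemma 2. Probing the jackpot first, and using Lemma 1 with $n=k$ if it is off, gives $f(\pi^*)\ge J+(1-1/k)^2$. The ratio of these bounds tends to $(1-1/e)/(1+J)=\rho(\theta)$. $\square$

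## 4. Algorithm Design

We now match Theorem 1(b). Call a pair *light* if it costs at most $\delta$, and *heavy* otherwise. Put $\eta=\delta^{1/3}$. Let $\mathcal P_\delta$ consist of the points of $\mathcal P$ supported on light pairs, and let $A=\max_{y\in\mathcal P_\delta}\Gamma(y)$.

Our basic policy takes a vector $0\le y\le p$ on light pairs and a vector $0\le z\le p$ on heavy pairs. Write $z_i=\sum_s z_{(i,s)}$.

> **Policy $\pi(y,z)$.** Suppose item $i$ arrives and realizes the pair $a$.
>
> 1. If no heavy pair has been marked yet, mark $a$ with probability $z_a/p_a$ if it is heavy, and $(1-z_i)y_a/p_a$ if it is light.
> 2. Otherwise, mark $a$ with probability $y_a/p_a$ if it is light, and do not mark it if it is heavy.
> 3. Pick $a$ if it is marked and fits.

The algorithm has two phases, as StoCan does. First it runs continuous greedy over $\mathcal P_\delta$ up to the times $1-2\eta$ and $\max\{0,1-\theta-2\eta\}$, obtaining $y^1$ and $y^2$. Then it executes
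$$
\pi^{light}=\pi(y^1,0)\ \text{ with probability }1-\rho(\theta),\qquad \pi^{heavy}=\pi(y^2,p|_{\rm heavy})\ \text{ with probability }\rho(\theta).
$$
It does not need to know the order. We may assume $\eta<1/4$, since the next theorem is trivial otherwise.

**Theorem 2.** *On every $(\delta,\theta)$-instance and for every arrival order, the algorithm obtains at least $(\rho(\theta)-4\delta^{1/3}-\epsilon)\,\mathrm{REL}$. Given a value oracle, it runs in time polynomial in the input size and $1/\epsilon$.*

We need one lemma for each phase. The first is the analysis of Calinescu et al. (2011), repeated because our benchmark is $A$.

**Lemma 3.** *For $t\in[0,1]$, continuous greedy finds in polynomial time a random $y\in t\mathcal P_\delta$ with $\mathbb E H(y)\ge(1-e^{-t}-\epsilon)A$.*

*Proof.* Let $n=IS$. Start at $y=0$ and take $t/\Delta$ steps of length $\Delta$. In each step, estimate $\omega_a=\mathbb E\,h_{X(y)}(a)$ from $m$ samples. Choose $x\in\mathcal P_\delta$ maximizing the estimate of $\sum_a x_a\omega_a$, and add $\Delta x$ to $y$.

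Taking $V=X(y)$ in the definition of $\Gamma$ shows that the true maximum is at least $A-H(y)$. By (1), $p_ah(a)\le A$ for every light pair. Each estimate has mean absolute error at most $h(a)/\sqrt m$, so sampling loses at most $2nA/\sqrt m$ in expectation. Adding an independent sample $X(\Delta x)$, and counting only the outcomes in which it is a single pair, gives
$$
H(y+\Delta x)-H(y)\ge\Delta(1-n\Delta)\sum_a x_a\omega_a .
$$
For polynomially large $m$ and $1/\Delta$, each step thus gains at least $\Delta((1-\epsilon)A-H(y))$ in expectation. Iterating proves the lemma. $\square$

**Lemma 4.** *Let $\bar c$ be the largest cost in the support of $z$, or $0$ if $z=0$. Suppose that $y=0$ or $c(y)+2\eta+\bar c\le1$. Let $M$ be the set of heavy pairs marked by $\pi(y,z)$, so that $|M|\le1$. With $X(y)$ independent of $M$,*
$$
f(\pi(y,z))\ge(1-\eta)\,\mathbb E\,h(M\cup X(y)).
$$

*Proof.* The case $y=0$ is immediate. Otherwise, condition on $M$, and let $Y$ be the set of marked light pairs. The factor $1-z_i$ in Step 1 cancels the conditioning. Hence the items not represented in $M$ contribute to $Y$ independently, and each of their light pairs $a$ lies in $Y$ with probability exactly $y_a$.

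Let $Z_j$ be the state that item $j$ contributes to $Y$, or $0$ if there is none. Let $\mathcal E_j$ be the event that the other items contribute cost at most $c(y)+\eta$ to $Y$. That cost has mean at most $c(y)$ and variance at most $\delta$. By Chebyshev's inequality, $\Pr[\mathcal E_j]\ge1-\delta/\eta^2=1-\eta$. Since $\delta\le\eta$, the event $\mathcal E_j$ implies the event $\mathcal F$ that $M\cup Y$ fits. On $\mathcal F$, the policy picks all of $M\cup Y$.

Write $h(M\cup Y)=h(M)+\sum_j D_j$, where $D_j$ is the marginal value of item $j$'s contribution over $M$ and the earlier contributions. Fix $Z_j$. By lattice submodularity, $D_j$ is nonincreasing in the other variables. By Assumption 1, so is the indicator of $\mathcal E_j$. Harris's inequality gives
$$
\mathbb E[D_j\mathbf 1_{\mathcal F}]\ge\mathbb E[D_j\mathbf 1_{\mathcal E_j}]\ge(1-\eta)\,\mathbb E D_j .
$$
Also $\Pr[\mathcal F]\ge1-\eta$. So the policy obtains at least $(1-\eta)\,\mathbb E\,h(M\cup Y)$.

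It remains to compare $Y$ with $X(y)$. Over any fixed set $V$, the contribution of item $j$ to $Y$ gains exactly $\sum_s y_{(j,s)}h_V((j,s))$ in expectation. By submodularity, sampling its pairs independently gains no more. We can therefore replace $Y$ by $X(y)$ one item at a time without increasing the expectation. The light pairs of the item in $M$ add nothing, because its heavy state is higher by Assumption 1. $\square$

**Proof of Theorem 2.** Let $J=\sum_{a\text{ heavy}}p_ah(a)$. Since $h_V(a)\le h(a)$, we have $\mathrm{REL}\le A+J$.

Under $\pi^{heavy}$, we have $\Pr[M=\emptyset]\ge1-\delta$, and $\Pr[M=\{a\}]\ge(1-\delta)p_a$ for every heavy $a$. Hence $\mathbb E\,h(M\cup X(y^2))\ge(1-\delta)(H(y^2)+J)$. Lemmas 3 and 4 now give
$$
\begin{aligned}
f(\pi^{light})&\ge(1-1/e)A-(4\eta+\epsilon)(A+J),\\
f(\pi^{heavy})&\ge(1-e^{\theta-1})A+J-(4\eta+\epsilon)(A+J).
\end{aligned}
$$
The number $\rho=\rho(\theta)$ satisfies $(1-\rho)(1-1/e)=\rho e^{\theta-1}$. The mixture therefore obtains at least $(\rho-4\eta-\epsilon)(A+J)$. $\square$

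## 5. Extension to the Relaxation: The Limit of the Original Analysis

The analysis of StoCan uses $\pi^*$ only through the bound $f(\pi^*)\le\mathrm{REL}$. We now show how far such an analysis can go. Put $\kappa=e/(e-1)$, so that $(e-1)/(3e-2)=1/(2+\kappa)$.

Both instances below contain $k$ groups of $k$ items. With probability $1/k$, such an item is in its *low* state, where it costs $k^{-2}$ and covers the region of its group. The group regions are disjoint.

- In $\mathcal C_k$, each region has measure $\kappa/k$, and an item that is not low is off. After the groups comes a *sure item*, which always costs $1$ and covers a private region of measure $1$. The last item is a jackpot of cost $1$ and mean $1$.
- In $\mathcal D_k$, each region has measure $1/k$, and there are no other items. With probability $k^{-2}$, an item is in its *high* state. It then costs $1$ and covers its group's region together with a private region of measure $1$. An item that is neither low nor high is off.

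**Theorem 3.** *Let $\epsilon>0$. For all large $k$:*

*(a) $\mathcal C_k$ satisfies $\mathrm{ON}\le\big(\frac{e-1}{3e-2}+\epsilon\big)\mathrm{REL}$.*

*(b) $\mathcal D_k$ satisfies $f(\pi^*)\le\big(\frac{1-1/e}2+\epsilon\big)\mathrm{REL}$.*

**Theorem 4.** *Fix any instance and any arrival order, known in advance.*

*(a) If $0<\delta<1/27$ and no cost lies in $(\delta,1/2]$, then $\mathrm{ON}\ge(1-3\delta^{1/3})\frac{e-1}{3e-2}\,\mathrm{REL}$.*

*(b) For arbitrary costs, $\mathrm{ON}\ge\mathrm{REL}/5$.*

For large $k$, the instance $\mathcal C_k$ meets the hypothesis of Theorem 4(a), so the constant there is optimal. We first record a standard lemma on picking a single item.

**Lemma 5.** *If $0\le r\le p$, then $\sum_a r_ah(a)\le(1+\sum_a r_a)\,\mathrm{ON}$.*

*Proof.* Number the items in arrival order. Let $W_i\le\mathrm{ON}$ be the optimal value of picking at most one of the items $i,\dots,I$ online, with $W_{I+1}=0$. Then
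$$
W_i-W_{i+1}=\sum_s p_{(i,s)}\big(h((i,s))-W_{i+1}\big)^+ .
$$
Summing over $i$ gives $\sum_a p_a(h(a)-\mathrm{ON})^+\le\mathrm{ON}$. Now use $h(a)\le\mathrm{ON}+(h(a)-\mathrm{ON})^+$. $\square$

**Proof of Theorem 3.** (a) Let $y_a=p_a$ on the low pairs and the on pair of the jackpot, and let $y_a=1-2/k$ on the sure item. Then $c(y)=1$. Some random set with these marginals contains exactly one low pair from each group. By (1), $\mathrm{REL}\ge\kappa+2-2/k$.

Once an online policy picks a low pair, neither of the last two items fits. Given the history at its first such pick, its expected utility is at most
$$
\kappa/k+\kappa\big(1-(1-1/k)^k\big)\le1+2\kappa/k .
$$
If it picks no low pair, the last two items give it at most $1$ in expectation. So $\mathrm{ON}\le1+2\kappa/k$.

(b) Let $y_a=p_a$ on low pairs and $y_a=(1-1/k)p_a$ on high pairs. Again $c(y)=1$, and (1) gives $\mathrm{REL}\ge2-1/k$.

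Put $\phi(m)=1-(1-k^{-2})^m$. Suppose that a policy's first pick is low and leaves $m$ items unprobed, with $m_j$ of them in group $j$. No high pair fits afterwards. By concavity and (2), the expected utility is at most
$$
\frac1k+\frac1k\sum_j\big(1-(1-1/k)^{m_j}\big)\le\frac1k+1-(1-1/k)^{m/k}\le\phi(m)+\frac2k .
$$
We claim that the same bound holds when nothing has been picked and $m$ items remain. This is clear for $m=0$. For $m\ge1$, the next probe is high with probability $k^{-2}$, and the policy then expects at most $1+2/k$. Otherwise it expects at most $\phi(m-1)+2/k$, whether or not it picks. Since $k^{-2}+(1-k^{-2})\phi(m-1)=\phi(m)$, the claim follows by induction. Thus $f(\pi^*)\le\phi(k^2)+2/k$, which tends to $1-1/e$. $\square$

In part (a), the vector $y$ is a convex combination of three sets that fit the budget: all low pairs, the sure item, and the jackpot. Adding valid knapsack inequalities to $\mathcal P$ therefore cannot remove this barrier.

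**Proof of Theorem 4(a).** Let $y$ be $1-2\eta$ times a maximizer of $\Gamma$ over $\mathcal P$. Let $y^0$ be its light part, and put $\sigma=c(y^0)$.

Call a heavy pair *compatible* if it costs at most $1-2\eta-\sigma$. Let $\mu$ and $q$ be the total $y$-mass of the compatible and the incompatible heavy pairs. Every heavy pair costs more than $1/2$, so $\mu/2+q(1-2\eta-\sigma)\le1-2\eta-\sigma$. If the right side is $0$, then $y$ has no heavy mass. In either case,
$$
\mu/2+q\le1.\tag{3}
$$

*Step 1: bounding the relaxation.* Let $g(t)=H(ty^0)$, $v=g(1)$ and $w_a=\mathbb E\,h_{X(y^0)}(a)$. Define
$$
K=\Gamma(y)-\sum_{a\text{ compatible}}y_aw_a-\sum_{a\text{ incompatible}}y_ah(a).
$$
Take $V=X(ty^0)$ in the definition of $\Gamma$, for $t\in[0,1]$, and average. The light pairs contribute at most $g'(t)$. For a compatible pair, monotonicity gives $\mathbb E\,h_V(a)\le w_a+v-g(t)$. Therefore
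$$
K\le g'(t)+(1-\mu)g(t)+\mu v .
$$
If $\mu\ge1$, set $t=1$ and use $g'(1)\le v$, which holds by concavity. If $\mu<1$, multiply by $e^{(1-\mu)t}$ and integrate over $[0,1]$. With $\psi(x)=x/(1-e^{-x})$, we obtain
$$
K\le\alpha v,\qquad\text{where }\ \alpha=\begin{cases}\mu+\psi(1-\mu),&\mu<1,\\ 2,&\mu\ge1.\end{cases}\tag{4}
$$

*Step 2: combining the light pairs with one heavy pair.* Number the items in arrival order, and let $m_i\le1$ be the compatible mass of item $i$. Define
$$
x_1=\alpha,\qquad x_{i+1}=x_i-m_i\min\{1,x_i\}.
$$
For a compatible pair $a$ of item $i$, set $z_a=y_a/\max\{1,x_i\}$. Set $z_a=0$ for the other heavy pairs.

By induction, $\pi(y^0,z)$ reaches item $i$ with no heavy pair marked with probability $x_i/\alpha$. So it marks a compatible pair $a$ of item $i$ with probability $y_a\min\{1,x_i\}/\alpha$. Lemma 4 gives
$$
\alpha v+\sum_{a=(i,s)\text{ compatible}}y_a\min\{1,x_i\}\,w_a\le\frac{\alpha\,\mathrm{ON}}{1-\eta}.\tag{5}
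$$
Let $r_a=y_a(1-\min\{1,x_i\})$ on the compatible pairs of item $i$. Let $r_a=y_a$ on incompatible pairs, and $r_a=0$ on light pairs. Then $\sum_a r_a=q+\mu-\alpha+x_{I+1}$. Combining (4), (5), the bound $w_a\le h(a)$ and Lemma 5, we get
$$
(1-\eta)\Gamma(y)\le(1+q+\mu+x_{I+1})\,\mathrm{ON}.\tag{6}
$$

*Step 3: evaluating the constant.* Let $\Psi(u)=1+u$ for $u\ge0$, and $\Psi(u)=e^u$ for $u\le0$. This function is convex, and $\Psi'=\min\{1,\Psi\}$. The map $x\mapsto x-m_i\min\{1,x\}$ is nondecreasing. Hence $x_i\le\Psi(u)$ implies
$$
x_{i+1}\le\Psi(u)-m_i\Psi'(u)\le\Psi(u-m_i).
$$
Since $x_1=\Psi(\alpha-1)$, we get $x_{I+1}\le\Psi(\alpha-1-\mu)$. We claim that
$$
\mu+x_{I+1}\le\kappa+\mu/2.\tag{7}
$$

- If $\mu<1$, then $\psi(1-\mu)\ge1$, so $\mu+x_{I+1}\le\alpha$. The function $\psi(x)-x/2=(x/2)\coth(x/2)$ is increasing for $x>0$, and $\psi(1)=\kappa$. Thus $\psi(1-\mu)\le\kappa-\mu/2$, which gives (7).
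- If $1\le\mu\le2$, then $\mu+x_{I+1}\le\mu+e^{1-\mu}$. This bound is convex in $\mu$, so it suffices to check the endpoints: $2\le\kappa+1/2$ and $2+1/e\le\kappa+1$.

By (3), (6) and (7), $(1-\eta)\Gamma(y)\le(2+\kappa)\,\mathrm{ON}$. Since $\Gamma(y)\ge(1-2\eta)\mathrm{REL}$, the result follows. $\square$

**Proof of Theorem 4(b).** Let $y$ attain $R=\mathrm{REL}$, put $\tau=2R/5$, and suppose that $\mathrm{ON}<R/5$. Call a pair *large* if it costs more than $1/2$, and *small* otherwise. Lemma 5 gives
$$
\sum_{a\text{ large}}y_ah(a)\le R/5+\tau\sum_{a\text{ large}}y_ac_a.\tag{8}
$$

Consider the policy that, while it has spent at most $1/2$, picks every small pair whose marginal value is at least $\tau c_a$. This policy respects the budget. Let $G_i$ be its set before item $i$, and let $G$ be its final set. Define
$$
D=\sum_i\mathbf 1[c(G_i)\le1/2]\sum_{a=(i,s)\text{ small}}p_a\big(h_{G_i}(a)-\tau c_a\big)^+ .
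$$
The state of item $i$ is independent of $G_i$, so $\mathbb E\,h(G)=\mathbb E[\tau c(G)+D]$. Also, $h(G)\ge\tau c(G)$ always holds.

If $c(G)>1/2$, then $h(G)+\tau c(G)\ge\tau$. If $c(G)\le1/2$, then submodularity and (8) give
$$
R\le h(G)+\sum_a y_ah_G(a)\le h(G)+D+\tau+R/5,
$$
so $h(G)+D\ge\tau$. Together, the two cases show that
$$
2\,\mathbb E\,h(G)=\mathbb E[h(G)+\tau c(G)+D]\ge\tau .
$$
Thus $\mathrm{ON}\ge R/5$, a contradiction. $\square$

## 6. Conclusion

We determined the optimal online ratio against $\pi^*$ when non-negligible costs are rare. We also determined it against the relaxation when the order is known and intermediate costs are absent.

We have not closed the gap for arbitrary costs. For a known order, the optimal ratio lies in $[1/5,\,4/(8+e)]$ against $\pi^*$, and in $[1/5,\,(e-1)/(3e-2)]$ against the relaxation. We conjecture that $(e-1)/(3e-2)$ is the exact value in the second case. Theorem 3(b) limits only analyses through the relaxation, and it does not rule out better offline approximations by other methods.
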